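\documentclass[11pt]{article}
\usepackage{parskip,amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\idf}{\mathbf{1}}

\title{Discontinuous Fixed-Effects Estimators with Common Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Common shocks are known to make fixed-effects quantile regression $\sqrt T$-asymptotically normal and correctly centred, even when $N\gg T$. This paper studies how far that phenomenon extends. We allow non-convex and discontinuous criteria with any mean-square H\"older exponent $H\in(0,1]$, finite-dimensional individual effects, and mixing common shocks. A counterexample shows that smoothness of the criterion's conditional mean given the shocks is not enough. Under identification and complexity conditions, it becomes enough once a change in the parameters can be written as a smooth change in the law of the data, with more than $2/H$ score moments. Index models with a smoothly distributed component have this structure. The estimator is then $\sqrt T$-asymptotically normal and correctly centred whenever $N/(T^{1-H}\log^3T)\to\infty$, and the exponent $1-H$ cannot be lowered in general. For unsmoothed maximum score with fixed effects, the condition reads $N\gg\sqrt T\log^3T$. The proof rests on an inequality that bounds incidental parameter bias by expected overfitting, without any first-order condition.
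\end{abstract}

\section{Introduction}

Many semiparametric estimators maximise a criterion that is neither smooth nor concave. Maximum score (Manski, 1975), mode regression (Lee, 1989) and censored quantile regression (Powell, 1986) are leading examples. When the criterion has jumps, the estimator typically converges at the cube-root rate to a non-Gaussian limit (Kim and Pollard, 1990). In a panel with $N$ units and $T$ periods, this compounds the incidental parameter problem. Each individual effect is estimated with an error of order $T^{-1/3}$, and there is no first-order condition to expand as in Hahn and Newey (2004).

For fixed-effects quantile regression (FEQR), the theory is now well developed. With independent units, Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020) obtain centred normal limits when $T\gg N$. Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) derive and correct the $1/T$ bias, and Chiang, Galvao, Wei and Wu (2026) add time effects. These analyses exploit the convexity or the rank structure of the quantile problem.

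Chiang, Galvao and Wei (2026, henceforth CGW) show that common shocks change the picture. FEQR is then $\sqrt T$-asymptotically normal without bias correction, provided $(\log N)^2/T\to0$. They attribute this to \emph{DGP-induced smoothing}: given the shocks, the cross-sectional average of the criterion is close to a smooth function. They ask whether the same mechanism works for other non-smooth panel estimators.

In this paper, we answer that question. We measure the roughness of a criterion by its mean-square H\"older exponent $H$, which is $1$ for Lipschitz criteria and $1/2$ for criteria with jumps. Throughout, we maintain identification and complexity conditions, a smooth conditional mean given the shocks, mixing shocks, and independence of the observations given the shocks. There are three main findings.

First, these conditions are not sufficient. We give a threshold-type criterion whose conditional mean is exactly quadratic, but whose estimator has an error of order at least $T^{-1/3}$ however fast $N$ grows.

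Second, one structural condition restores the conclusion. A change in the parameters must be expressible as a smooth change in the law of the data, with more than $2/H$ score moments. The unsmoothed and uncorrected estimator is then $\sqrt T$-asymptotically normal if
\[
N\gg T^{1-H}\log^3T .
\]
This reverses the usual long-panel requirement. There is no upper bound on $N$, and $N\ge T$ suffices for every $H>0$.

Third, the exponents are sharp. For every $H<1$, we construct a criterion for which $\sqrt T$-consistency fails when $N=o(T^{1-H})$, and another that attains the exponent in our bias bound.

The obstacle is that fitting the effects raises the criterion by about $T^{-1/(2-H)}$, whereas the limit law is decided by differences of order $T^{-1}$. The gain is non-negative for every unit, so cross-sectional averaging does not remove it. We show that the \emph{derivative} of the expected gain is essentially no larger than the expected overfitting. The argument combines the likelihood-ratio formula for derivatives with the replace-one identity from the theory of algorithmic stability (Bousquet and Elisseeff, 2002).

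The same inequality shows that the ordinary maximum score estimator has bias at most $T^{-2/3+o(1)}$, in any fixed dimension, when the regressor with unit coefficient has a smooth density with all score moments. Under different conditions, the general theory of Shi, Lu and Song (2018) gives a bound of about $T^{-5/12}$. See Banerjee, Durot and Sen (2019) for the related isotonic problem.

Another strand of the literature obtains Gaussian limits for discontinuous criteria by projection. Sherman (1993) does so for rank correlation, and Chiang and Rafi (2026) for maximum score and other M-estimators under multiway dependence. Those results concern a parameter of fixed dimension, where the obstacle above is absent. Manski (1987) eliminates individual effects by differencing under a stationarity restriction on the errors. We estimate the effects, which may include unit-specific slopes.

Section \ref{sec:model} sets out the model. Section \ref{sec:theory} contains the main results, and Section \ref{sec:inference} treats inference. Section \ref{sec:ext} considers unit-specific coefficients, and Section \ref{sec:conclusion} concludes.

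\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|f\|_\Theta=\sup_\Theta|f|$. Limits are taken as $T\to\infty$, along any sequence $N=N_T\ge1$ unless a restriction is stated. The positive constants $c$ and $C$ do not depend on $i$, $N$, $T$ or the values of the shocks, and may change between occurrences. All spaces are standard Borel, probability measures are completed, and estimators are measurable selections.

\section{Model and Estimation}\label{sec:model}

Following CGW, we condition on the unit characteristics and write the observations as
\[
Z_{it}=g_i(B_t,U_{it}),\qquad i=1,\dots,N,\quad t=1,\dots,T.
\]
The functions $g_i$ are unknown and measurable. The idiosyncratic shocks $U_{it}$ are i.i.d.\ and independent of the common shocks $\mathbf B=\{B_t\}$.

Let $m(z,\theta)$ be a known Borel criterion. The parameter $\theta=(\alpha,\beta)$ ranges over a compact set $\Theta=\Theta_\alpha\times\Theta_\beta\subset\R^d\times\R^p$, with $d$ and $p$ fixed. Define the projected criterion $\bar m_i(b,\theta)=\E\,m(g_i(b,U_{i1}),\theta)$, and put
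\[
\M_i(\theta)=\frac1T\sum_{t=1}^Tm(Z_{it},\theta),\qquad
\tilde\M_i(\theta)=\frac1T\sum_{t=1}^T\bar m_i(B_t,\theta),\qquad
M_i(\theta)=\E\,\M_i(\theta).
\]
The fixed-effects estimator $\hat\beta$ is any point of $\Theta_\beta$ that maximises
\[
Q(\beta)=\frac1N\sum_{i=1}^N\sup_{\alpha\in\Theta_\alpha}\M_i(\alpha,\beta)
\]
to within $T^{-2}$. No smoothing, penalty or bias correction is applied.

\begin{remark}[Index criteria]\label{rem:index}
The main examples have $Z=(R,V,W,X)$ and
\begin{equation}\label{eq:index}
m(Z,\theta)=\mu(R,V+W'\alpha+X'\beta)-\mu(R,V).
\end{equation}
The choice $W=1$ gives individual intercepts.
\begin{itemize}
\item Maximum score has $R=2Y-1$ and $\mu(R,v)=R\,\idf\{v\ge0\}$, where $V$ is the regressor whose coefficient is normalised to one.
\item Mode regression has $V=-Y$ and $\mu(v)=\idf\{|v|\le1\}$.
\item FEQR has $V=-Y$ and $\mu(v)=-\rho_\tau(-v)$, where $\rho_\tau$ is the check function.
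\item Quantile regression with an observed left-censoring point $-V$ has $R=Y+V$ and $\mu(R,v)=-\rho_\tau(R-\max\{v,0\})$. \hfill$\lozenge$
\end{itemize}
\end{remark}

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Consistency}

\begin{assumption}[Common shocks]\label{a:shocks}
The process $\{B_t\}$ is strictly stationary, and its strong mixing coefficients satisfy $\sum_{j\ge1}j\,\mathfrak a(j)\le C$.
\end{assumption}

\begin{assumption}[Roughness and complexity]\label{a:rough}
We have $|m|\le C$, and the following hold.
\begin{enumerate}
\item[(a)] For some $H\in(0,1]$ and all $i$, $b$, $\theta\in\Theta$ and $\delta>0$,
\[
\E\Big[\sup_{\theta'\in\Theta:\,\|\theta'-\theta\|\le\delta}|m(Z_{it},\theta')-m(Z_{it},\theta)|^2\;\Big|\;B_t=b\Big]\le C\delta^{2H}.
\]
\item[(b)] For each $z$ and $\epsilon\in(0,1)$, there are at most $C\epsilon^{-C}$ affine functions on $\R^{d+p}$ such that $|m(z,\theta)-m(z,\theta')|\le\epsilon$ whenever each of them has the same sign in $\{-,0,+\}$ at $\theta$ and at $\theta'$.
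\end{enumerate}
\end{assumption}

\begin{assumption}[Identification]\label{a:id}
There are points $\theta_{i0}=(\alpha_{i0},\beta_0)$, each the centre of a ball of radius $c$ in $\Theta$, such that
\begin{enumerate}
\item[(a)] $M_i(\alpha,\beta_0)\le M_i(\theta_{i0})-c\|\alpha-\alpha_{i0}\|^2$ for all $i$ and $\alpha\in\Theta_\alpha$;
\item[(b)] $N^{-1}\sum_i\sup_\alpha M_i(\alpha,\beta)\le N^{-1}\sum_iM_i(\theta_{i0})-c\|\beta-\beta_0\|^2$ for all $\beta\in\Theta_\beta$.
\end{enumerate}
\end{assumption}

Assumption \ref{a:shocks} covers the independent and $M$-dependent shocks of CGW. Assumption \ref{a:rough}(a) is a conditional form of the continuity condition of Chen, Linton and Van Keilegom (2003). Part (b) holds for uniformly H\"older criteria, by using a grid. It also holds for functions of uniformly bounded variation in a linear index, since $O(1/\epsilon)$ points cut the line into open intervals on which the oscillation is at most $\epsilon$.

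\begin{proposition}[Consistency]\label{prop:cons}
Under Assumptions \ref{a:shocks}--\ref{a:id}, $\hat\beta-\beta_0\to0$ in probability.
\end{proposition}

The proof is in Appendix \ref{app:main}.

\subsection{Asymptotic Distribution}

The next assumption formalises DGP-induced smoothing.

\begin{assumption}[Smooth projection]\label{a:smooth}
For all $i$ and $b$, $\bar m_i(b,\cdot)$ is twice differentiable on the ball of Assumption \ref{a:id}. Its gradient and Hessian are bounded by $C$, and its Hessian is $C$-Lipschitz.
\end{assumption}

The additional condition says that the parameters can be moved into the data.

\begin{assumption}[Smooth transport]\label{a:transport}
For $h=(h_1,h_2)\in\R^d\times\R^p$ with $\|h\|<c$, there are measurable maps $\varphi_h$ with the following properties.
\begin{enumerate}
\item[(a)] Almost surely, $m(Z_{it},\alpha+h_1,\beta_0+h_2)-m(\varphi_h(Z_{it}),\alpha,\beta_0)$ takes the same value for all $\alpha$ at which it is defined.
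\item[(b)] Given $B_t=b$, $\varphi_h(Z_{it})$ has a density $p_{ib}(\cdot;h)$ with respect to a measure that does not depend on $h$. The map $h\mapsto p_{ib}(\cdot;h)$ is continuously differentiable in $L^1$, with derivative $\ell_{ib}(\cdot;h)p_{ib}(\cdot;h)$.
\item[(c)] For some $q\in(2/H,\infty]$, the $L^q$ norm of the score $\ell_{ib}(\cdot;h)$ under $p_{ib}(\cdot;h)$ is at most $C$ for all $i$, $b$ and $h$.
\end{enumerate}
\end{assumption}

\begin{remark}[Primitive conditions]\label{rem:primitive}
Consider \eqref{eq:index} with bounded $W$ and $X$. Suppose that $V$ has a three times continuously differentiable density $f$ given $(R,W,X,B_t)$, and that, for all $b$ and some finite $q>2/H$,
\[
\E\Big[\sum_{j=1}^3\int|f^{(j)}|+|(f'/f)(V)|^q\;\Big|\;B_t=b\Big]\le C.
\]
Then Assumptions \ref{a:rough}, \ref{a:smooth} and \ref{a:transport} hold with $H=1/2$ if $\mu(R,\cdot)$ has uniformly bounded variation, and with $H=1$ if it is uniformly Lipschitz.

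In the first case, the oscillation of $\mu(R,\cdot)$ on $[v-\delta,v+\delta]$ is bounded and has integral $O(\delta)$ in $v$. Since $\sup f\le\int|f'|$, Assumption \ref{a:rough}(a) follows. In the second case it is immediate. Assumption \ref{a:smooth} follows by moving derivatives onto $f$, after differentiating $\mu$ once in the Lipschitz case. For Assumption \ref{a:transport}, let $\varphi_h$ replace $V$ by $V+W'h_1+X'h_2$. \hfill$\lozenge$
\end{remark}

With all derivatives evaluated at $\theta_{i0}$, define $\gamma_i=(\partial^2_{\alpha\alpha}M_i)^{-1}\partial^2_{\alpha\beta}M_i$ and
\[
\Gamma_N=\frac1N\sum_{i=1}^N\big\{(\partial^2_{\beta\alpha}M_i)\gamma_i-\partial^2_{\beta\beta}M_i\big\},\qquad
J_{Nt}=\frac1N\sum_{i=1}^N\big\{\nabla_\beta\bar m_i(B_t,\theta_{i0})-\gamma_i'\nabla_\alpha\bar m_i(B_t,\theta_{i0})\big\}.
\]
The proof shows that $\Gamma_N\succeq cI$ and $\E J_{Nt}=0$. With $L=\log(NT)$, put
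\begin{equation}\label{eq:eps}
\varepsilon_{NT}=\Big(\frac{\log T}{T}\Big)^{\frac{1-1/q}{2-H}}+\Big(\frac{L^2}{NT}\Big)^{\frac1{4-2H}}+\Big(\frac{L^3}{NT^2}\Big)^{\frac14}.
\end{equation}
The first term bounds the incidental parameter bias. The other two bound the idiosyncratic noise.

\begin{theorem}[Asymptotic distribution]\label{thm:main}
Suppose Assumptions \ref{a:shocks}--\ref{a:transport} hold.
\begin{enumerate}
\item[(i)] For any sequence $N\ge1$,
\[
\hat\beta-\beta_0=\Gamma_N^{-1}\frac1T\sum_{t=1}^TJ_{Nt}+O_p(\varepsilon_{NT}).
\]
\item[(ii)] If also $\Gamma_N\to\Gamma$, $\sum_{j\in\mathbb Z}\E[J_{N0}J_{Nj}']\to\Sigma$ and $N/(T^{1-H}\log^3T)\to\infty$, then
\[
\sqrt T(\hat\beta-\beta_0)\overset{d}{\longrightarrow}\mathcal N(0,\Gamma^{-1}\Sigma\Gamma^{-1}).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}.

\begin{remark}[Maximum score]
Consider the binary choice model
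\[
Y_{it}=\idf\{V_{it}+\alpha_{i0}+X_{it}\beta_0+\sigma(X_{it})(B_t+\eta_{it})\ge0\}.
\]
Let $V_{it}$, $\eta_{it}$ and $B_t$ be independent standard normal variables. Let $X_{it}$ be an independent, bounded, non-degenerate scalar with a common law. Let $\sigma$ be strictly increasing and bounded above and away from zero, and let the $\theta_{i0}$ be uniformly interior.

Remark \ref{rem:primitive} applies with $H=1/2$ and every finite $q$. Assumption \ref{a:id} holds because $M_i(\theta_{i0})-M_i(\theta)\ge c\,\E[\{\alpha-\alpha_{i0}+X(\beta-\beta_0)\}^2]$. Write $\phi$ and $\Phi$ for the normal density and distribution function, and put $w_i=\phi(\alpha_{i0}+X\beta_0)$. Differentiation gives
\[
\gamma_i=\frac{\E[w_iX/\sigma(X)]}{\E[w_i/\sigma(X)]},\qquad
J_{Nt}=\{2\Phi(B_t)-1\}\,\frac1N\sum_{i=1}^N\E[w_i(X-\gamma_i)].
\]
The last average is bounded away from zero, since $\sigma$ is strictly increasing. Along any sequence on which the limits in (ii) exist, the estimator therefore has a non-degenerate Gaussian limit once $N\gg\sqrt T\log^3T$. \hfill$\lozenge$
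\end{remark}

\begin{remark}[Comparison with CGW]
For FEQR, $J_{Nt}$ is the projected score of CGW, and (ii) gives their limit law. We need no upper bound on $N$, and we allow mixing shocks and unit-specific slopes. Our theorem does not contain theirs, since we require a compact parameter set, $q>2$ score moments and $N\gg\log^3T$. \hfill$\lozenge$
\end{remark}

\begin{remark}[Intuition behind Theorem \ref{thm:main}]
Under Assumption \ref{a:transport}, the derivative of a unit's expected gain from fitting is the covariance of that gain with a sum of scores. For the $t$th score, compare the maximiser with the one computed after redrawing observation $t$. The latter is independent of observation $t$, so its contribution is the derivative of a smooth function. The remainder is the loss from using the wrong maximiser. This loss is non-negative, and its mean is the overfitting attributable to observation $t$. A bounded non-negative variable with a small mean has a small covariance with the score. \hfill$\lozenge$
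\end{remark}

\subsection{Sharpness}

\begin{theorem}[Limits of DGP-induced smoothing]\label{thm:sharp}
In each case below there is a fixed model with $d=p=1$, $\beta_0=0$, $\Gamma_N=1$ and $J_{Nt}=B_t$, where the $B_t$ are i.i.d.\ random signs, that has the stated properties. Write $\bar B=T^{-1}\sum_tB_t$.
\begin{enumerate}
\item[(i)] Assumptions \ref{a:shocks}--\ref{a:smooth} hold with $H=1/2$, and $\bar m_i$ is quadratic in $\theta$. Yet $P(\hat\beta\ge cT^{-1/3})\to1$ whenever $N\to\infty$.
\item[(ii)] For any given $H\in(0,1)$, Assumptions \ref{a:shocks}--\ref{a:transport} hold for every finite $q>2/H$. Yet $\sqrt T\hat\beta$ is not tight when $N=o(T^{1-H})$.
\item[(iii)] For any given $H\in(0,1)$, Assumptions \ref{a:shocks}--\ref{a:transport} hold for every finite $q>2/H$, and $P(\hat\beta-\bar B\ge cT^{-1/(2-H)})\to1$ when $N\ge T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:sharp}. Part (i) shows that Assumption \ref{a:transport} cannot be dropped. Part (ii) shows that the growth condition is sharp up to logarithms. Part (iii) shows that the limiting bias exponent $1/(2-H)$ in \eqref{eq:eps} is attained. These statements concern the class of criteria, and a particular criterion may behave better.

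\section{Statistical Inference}\label{sec:inference}

For a discontinuous criterion, $\Gamma$ involves derivatives of densities. The group $t$-statistic of Ibragimov and M\"uller (2010) avoids estimating them.

Fix $w\in\R^p$, $a\in(0,1)$ and an integer $K\ge2$. Compute the estimator on each of $K$ consecutive blocks of $\lfloor T/K\rfloor$ periods, using all units. Let $\hat s$ be the sample standard deviation of the $K$ resulting estimates of $w'\beta_0$. For $x\ge0$, define
\[
\mathcal I(x)=w'\hat\beta\pm\big(t_{K-1,1-a/2}\,\hat s/\sqrt K+x\big),
\]
where $t_{K-1,1-a/2}$ is the Student quantile.

\begin{theorem}[Confidence intervals]\label{thm:inference}
Suppose Assumptions \ref{a:shocks}--\ref{a:transport} hold.
\begin{enumerate}
\item[(i)] Under the conditions of Theorem \ref{thm:main}(ii), with $w'\Gamma^{-1}\Sigma\Gamma^{-1}w>0$, we have $P\{w'\beta_0\in\mathcal I(0)\}\to1-a$.
\item[(ii)] If the $B_t$ are i.i.d., possibly degenerate, and $x_T/\varepsilon_{NT}\to\infty$, then $\liminf P\{w'\beta_0\in\mathcal I(x_T)\}\ge1-a$ for any sequence $N\ge1$.
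\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:inference}.

\begin{remark}[Unknown shock strength]
The interval in (i) needs neither a bandwidth nor the value of $H$. The interval in (ii) needs admissible values of $H$ and $q$. It remains valid when shocks are weak or absent, although it may then be conservative. In the setting of (i), the widening can be chosen to be $o(T^{-1/2})$. \hfill$\lozenge$
\end{remark}

\section{Extension: Unit-Specific Coefficients}\label{sec:ext}

Suppose now that there is no common parameter, so that $p=0$ and $\theta=\alpha$. Let $\hat\alpha_i$ be a function of the data of unit $i$ that maximises $\M_i$ to within $T^{-2}$. Put $\Omega_i=-\nabla^2M_i(\alpha_{i0})$ and $r=(\log T/T)^{1/(4-2H)}$.

\begin{theorem}[Bias and averaging]\label{thm:avg}
Suppose Assumptions \ref{a:shocks}, \ref{a:rough}, \ref{a:id}(a), \ref{a:smooth} and \ref{a:transport} hold with $p=0$. Then $\max_i\|\E\hat\alpha_i-\alpha_{i0}\|=O(r^{2-2/q})$, and
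\[
\frac1N\sum_{i=1}^N(\hat\alpha_i-\alpha_{i0})=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\Omega_i^{-1}\nabla\bar m_i(B_t,\alpha_{i0})+O_p\Big(r^{2-2/q}+\frac r{\sqrt N}\Big).
\]
The remainder is $o_p(T^{-1/2})$ if $N/(T^{(1-H)/(2-H)}\log T)\to\infty$.
\end{theorem}

The proof is in Appendix \ref{app:avg}.

\begin{remark}[Bias of cube-root estimators]
Take degenerate shocks and $H=1/2$, and let all score moments be finite. The theorem then bounds the bias of a cube-root estimator from $T$ i.i.d.\ observations by $T^{-2/3+o(1)}$. Averaging $N$ independent copies thus gives the rate $T^{-1/3}N^{-1/2}$, up to logarithms, whenever $N\le T^{2/3-\epsilon}$ for some $\epsilon>0$. Shi, Lu and Song (2018), who do not impose Assumption \ref{a:transport}, allow about $T^{1/6}$ copies. \hfill$\lozenge$
\end{remark}

\section{Conclusion}\label{sec:conclusion}

With fixed effects, a smooth projected criterion does not by itself give a Gaussian limit. The gain from fitting the effects must also vary slowly with the common parameter. Smooth transport guarantees this, and under our assumptions DGP-induced smoothing then applies once $N\gg T^{1-H}\log^3T$.

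Several questions remain open. We have not determined the exact logarithmic factors or the limit law at $N\asymp T^{1-H}$. The results do not cover two-way effects or serially dependent idiosyncratic shocks. They also exclude threshold regression with a jump in the regression function, whose projected criterion has a kink.

\appendix
\section*{Appendix}

\subsection*{Notations}
Write $\E_B$ and $P_B$ for expectation and probability given $\mathbf B$. Under $P_B$, all the $Z_{it}$ are independent. Put
\[
\lambda=\frac{\log T}T,\qquad r=\lambda^{1/(4-2H)},\qquad\chi=1-\frac1q>\frac12,\qquad\nu_i=\M_i-\tilde\M_i.
\]
Then $\sqrt\lambda=r^{2-H}$ and $T^{-1}\le\lambda\le r^2$ for large $T$. Let $E_i$ be the event of Lemma \ref{lem:modulus}, and define
\[
e_i=\|\nabla(\tilde\M_i-M_i)(\theta_{i0})\|+\|\nabla^2(\tilde\M_i-M_i)(\theta_{i0})\|.
\]
The variable $e_i$ is bounded and depends only on $\mathbf B$. By Lemma \ref{lem:shocks}(a), $\E e_i^4\le CT^{-2}$.

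\section{Proof of the Main Results}

\subsection{Proof of Proposition \ref{prop:cons} and Theorem \ref{thm:main}}\label{app:main}

By Lemma \ref{lem:shocks}(b) and boundedness, $\max_i\E\|\M_i-M_i\|_\Theta\to0$. Hence $Q(\beta)-N^{-1}\sum_i\sup_\alpha M_i(\alpha,\beta)$ tends to zero in probability, uniformly in $\beta$. Assumption \ref{a:id}(b) then gives Proposition \ref{prop:cons}.

\textbf{Step 1: localisation.}
Assumption \ref{a:id}(a) gives $\nabla_\alpha M_i(\theta_{i0})=0$ and $\partial^2_{\alpha\alpha}M_i(\theta_{i0})\preceq-cI$. The $\gamma_i$ are therefore uniformly bounded. Introduce the coordinates
\[
\theta_i(u,\Delta)=(\alpha_{i0}+u-\gamma_i\Delta,\ \beta_0+\Delta),\qquad u\in\mathcal U=[-\rho_0,\rho_0]^d,\quad\|\Delta\|\le\rho_1.
\]
We first take $\rho_0$ small, and then take $\rho_1$ and a constant $\kappa$ small relative to $\rho_0$. Put
\[
F_i=\M_i\circ\theta_i,\qquad\tilde F_i=\tilde\M_i\circ\theta_i,\qquad S_i(\Delta)=\sup_{u\in\mathcal U}F_i(u,\Delta),\qquad S=\frac1N\sum_iS_i.
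\]

By Assumption \ref{a:rough}(a), $M_i$ is $H$-H\"older. If $\alpha-\alpha_{i0}+\gamma_i\Delta\notin\mathcal U$, Assumption \ref{a:id}(a) thus yields
\[
M_i(\alpha,\beta_0+\Delta)-M_i(\theta_i(0,\Delta))\le-c\rho_0^2+C\rho_1^H\le-3\kappa.
\]
So $\sup_\alpha\M_i(\alpha,\beta_0+\Delta)=S_i(\Delta)$ for all $\|\Delta\|\le\rho_1$, unless $\|\M_i-M_i\|_\Theta>\kappa$. By Lemma \ref{lem:shocks}(b), the expected fraction of exceptional units is $O(T^{-2})$. Therefore
\begin{equation}\label{eq:local}
\sup_{\|\Delta\|\le\rho_1}|Q(\beta_0+\Delta)-S(\Delta)|=O_p(T^{-2}).
\end{equation}

The function $\Delta\mapsto N^{-1}\sum_iM_i(\theta_i(0,\Delta))$ has gradient $\E J_{Nt}$ and Hessian $-\Gamma_N$ at zero. Assumption \ref{a:id}(b) gives $\E J_{Nt}=0$ and $\Gamma_N\succeq cI$.

\textbf{Step 2: the fitted effects.}
By the choice of $\gamma_i$, the mixed derivative of $M_i\circ\theta_i$ vanishes at the origin. Assumption \ref{a:smooth} gives
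\begin{equation}\label{eq:cross}
\|\partial^2_{u\Delta}\tilde F_i(u,\Delta)\|\le C(e_i+\|u\|+\|\Delta\|).
\end{equation}
If $e_i\le\kappa$, then $\partial^2_{uu}\tilde F_i\preceq-cI$ on the whole domain, so that
\[
\tilde F_i(u,\Delta)-\tilde F_i(0,\Delta)\le C(e_i+\|\Delta\|)\|u\|-c\|u\|^2.
\]
On $E_i$, any $u\in\mathcal U$ with $F_i(u,\Delta)\ge F_i(0,\Delta)-T^{-2}$ then satisfies
\[
\|u\|^2\le C\{(e_i+\|\Delta\|)\|u\|+\|u\|^Hr^{2-H}+r^2\},
\]
and hence
\begin{equation}\label{eq:urate}
\|u\|\le C(r+e_i+\|\Delta\|).
\end{equation}
If $e_i>\kappa$, then \eqref{eq:urate} holds because $\mathcal U$ is bounded.

\textbf{Step 3: the conditional mean of the profile.}
Write $\E_BS_i(\Delta)=\tilde F_i(0,\Delta)+G_i(\Delta)$, so that $G_i$ is the expected gain from fitting. Define
\[
k_u(z)=m(z,\alpha_{i0}+u,\beta_0)-m(z,\theta_{i0}),\qquad\zeta_t(\Delta)=\varphi_{(-\gamma_i\Delta,\Delta)}(Z_{it}).
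\]
Assumption \ref{a:transport}(a) gives $F_i(u,\Delta)-F_i(0,\Delta)=T^{-1}\sum_tk_u(\zeta_t(\Delta))$. Lemma \ref{lem:key} therefore applies to $G_i$ under $P_B$.

Let $\hat u$ be a $T^{-2}$-maximiser of $F_i(\cdot,\Delta)$. By \eqref{eq:cross}, \eqref{eq:urate}, Lemma \ref{lem:modulus} and $P_B(E_i^c)\le T^{-4}$,
\begin{align*}
\E_B\|\nabla_\Delta\tilde F_i(\hat u,\Delta)-\nabla_\Delta\tilde F_i(0,\Delta)\|&\le C(r+e_i+\|\Delta\|)^2,\\
\E_B|\nu_i(\theta_i(\hat u,\Delta))-\nu_i(\theta_i(0,\Delta))|&\le C(r+e_i+\|\Delta\|)^2.
\end{align*}
Lemma \ref{lem:key} now gives
\begin{equation}\label{eq:gain}
\|\nabla G_i(\Delta)\|\le C(r+e_i+\|\Delta\|)^{2\chi}.
\end{equation}

Put $\bar J=T^{-1}\sum_tJ_{Nt}$ and $\Delta^*=\Gamma_N^{-1}\bar J$. Since $Tr^2\to\infty$, the event
\[
\Big\{\frac1N\sum_ie_i^4\le r^4,\ \ \|\Delta^*\|\le r\Big\}
\]
has probability tending to one. It depends only on $\mathbf B$, and we work on it from now on. Taylor's theorem gives
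\[
\frac1N\sum_i\nabla_\Delta\tilde F_i(0,\Delta)=\bar J-\Gamma_N\Delta+O(r\|\Delta\|+\|\Delta\|^2).
\]
Adding \eqref{eq:gain} and using Jensen's inequality, we obtain
\[
\|\nabla\E_BS(\Delta)+\Gamma_N(\Delta-\Delta^*)\|\le C(r^{2\chi}+\|\Delta-\Delta^*\|^{2\chi}).
\]
Integrate along the segment from $\Delta^*$ to $\Delta$. Since $2\chi>1$, there is $\bar\delta>0$ such that, for $\|\Delta-\Delta^*\|\le\bar\delta$,
\begin{equation}\label{eq:drift}
\E_BS(\Delta)-\E_BS(\Delta^*)\le-c\|\Delta-\Delta^*\|^2+Cr^{2\chi}\|\Delta-\Delta^*\|.
\end{equation}

\textbf{Step 4: fluctuations of the profile.}
For $\|\Delta-\Delta^*\|\le\delta\le\bar\delta$, put
\[
D_i(\Delta)=\{S_i(\Delta)-\tilde F_i(0,\Delta)\}-\{S_i(\Delta^*)-\tilde F_i(0,\Delta^*)\}.
\]
The first bracket equals $\sup_u\{\nu_i(\theta_i(u,\Delta))+\tilde F_i(u,\Delta)-\tilde F_i(0,\Delta)\}$, and similarly for the second. On $E_i$, \eqref{eq:urate} allows both suprema to be restricted to $\|u\|\le C(r+e_i+\delta)$. Lemma \ref{lem:modulus} and \eqref{eq:cross} then give
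\[
\sup_\Delta|D_i(\Delta)|\le C\{\delta^H\sqrt\lambda+\lambda+\delta(r+e_i+\delta)^2+\idf(E_i^c)\}.
\]
Consequently,
\[
v:=\Big(\frac1N\sum_i\E_B\sup_\Delta D_i^2\Big)^{1/2}\le C(\delta^H\sqrt\lambda+\lambda+\delta r^2+\delta^3).
\]

Let $\Xi(\delta)=\sup_\Delta|N^{-1}\sum_i(D_i-\E_BD_i)|$. This is the largest increment of $S-\E_BS$ from $\Delta^*$ over the ball of radius $\delta$. Clearly $\E_B\Xi(\delta)\le2v$.

For a second bound, note that the $D_i$ are independent under $P_B$, so we may symmetrise with random signs. Refine the partition of Lemma \ref{lem:cells} by a grid of mesh $T^{-2}$. Given the data, every vector $(D_i(\Delta))_{i\le N}$ is then within $CT^{-2}$, in each coordinate, of one of $(NT)^C$ such vectors. Hoeffding's maximal inequality gives $\E_B\Xi(\delta)\le Cv\sqrt{L/N}+CT^{-2}$.

Use the smaller of the two bounds, and write $\varepsilon=\varepsilon_{NT}$. We have $\sqrt{L\lambda/N}\le\varepsilon^{2-H}$, $\lambda\sqrt{L/N}\le\varepsilon^2$ and $T^{-1}\le r^2\le r^{2\chi}\le\varepsilon$. Therefore, for $\varepsilon\le\delta\le\bar\delta$,
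\begin{equation}\label{eq:noise}
\E_B\Xi(\delta)\le C(\delta^H\varepsilon^{2-H}+\varepsilon^2+\delta\varepsilon+\delta^3)\le C(\delta\varepsilon+\delta^3).
\end{equation}

\textbf{Step 5: conclusion.}
Let $\hat\Delta=\hat\beta-\beta_0$. By Proposition \ref{prop:cons} and \eqref{eq:local}, with probability tending to one, $S(\hat\Delta)\ge S(\Delta^*)-\eta_T$, where $\eta_T=O_p(T^{-2})=O_p(\varepsilon^2)$.

Take $A$ large and $\delta_0\le\bar\delta/2$. Suppose that $\eta_T\le A\varepsilon^2$ and $\delta/2<\|\hat\Delta-\Delta^*\|\le\delta$, where $\delta=2^jA\varepsilon\le2\delta_0$ and $j\ge1$. Then \eqref{eq:drift} forces $\Xi(\delta)\ge c\delta^2$. By Markov's inequality and \eqref{eq:noise}, summed over $j$,
\[
P(A\varepsilon<\|\hat\Delta-\Delta^*\|\le\delta_0)\le C(A^{-1}+\delta_0)+P(\eta_T>A\varepsilon^2)+o(1).
\]
Consistency gives $P(\|\hat\Delta-\Delta^*\|>\delta_0)\to0$. Since $A$ and $\delta_0$ are arbitrary, (i) follows.

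For (ii), the condition $q>2/H$ makes the first term of \eqref{eq:eps} of order $o(T^{-1/2})$. Considering $N\le T^2$ and $N>T^2$ separately shows that $T^{1-H}L^3/N\to0$. The other two terms are therefore also $o(T^{-1/2})$. By the covariance inequality in Lemma \ref{lem:shocks},
\[
\mathrm{Var}(\sqrt T\bar J)=\sum_{j\in\mathbb Z}\E[J_{N0}J_{Nj}']+O(1/T).
\]
Lemma \ref{lem:shocks}(c) and the Cram\'er--Wold device complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Take $\Theta=[-1,1]^2$ and $\theta_{i0}=0$. The observation contains $B_t$ and the variables named below, which are mutually independent and i.i.d.\ over $(i,t)$.

\textbf{(i).} Let $\sigma$ be a random sign and let $V$ be uniform on $(0,1)$. Put
\[
m=\beta B-\beta^2/2-\alpha^2+\sigma\idf\{V\le\min(\alpha,\beta)\}.
\]
Then $\bar m_i(b,\theta)=\beta b-\beta^2/2-\alpha^2$, and Assumptions \ref{a:shocks}--\ref{a:smooth} hold with $H=1/2$. With $n_i(x)=T^{-1}\sum_t\sigma_{it}\idf\{V_{it}\le x\}$,
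\[
Q(\beta)=\beta\bar B-\frac{\beta^2}2+\frac1N\sum_iP_i(\beta),\qquad P_i(\beta)=\sup_{0\le\alpha\le\max(\beta,0)}\{n_i(\alpha)-\alpha^2\}.
\]
The $P_i$ are i.i.d., non-negative and non-decreasing.

The process $n_i$ is a martingale in $x\in[0,1]$ with variance $x/T$. Doob's inequality gives $\E P_i(x)^2\le4x/T$. For $Tx\ge1$ we have $\E n_i(x)^4\le4(x/T)^2$, so H\"older's inequality gives $\E|n_i(x)|\ge\frac12\sqrt{x/T}$. Hence $\E P_i(x)\ge\frac14\sqrt{x/T}-x^2$.

For fixed $c_1,c_2>0$, Chebyshev's inequality and $N\to\infty$ now give
\[
T^{2/3}Q(c_1T^{-1/3})\ge\tfrac14\sqrt{c_1}-\tfrac32c_1^2+o_p(1),\qquad
T^{2/3}\sup_{\beta\le c_2T^{-1/3}}Q(\beta)\le2\sqrt{c_2}+o_p(1).
\]
Choose $c_1$ so that the first bound is positive, and then $c_2$ so that the second is smaller. Then $P(\hat\beta>c_2T^{-1/3})\to1$.

\textbf{Construction for (ii) and (iii).}
Let $V$ be standard normal, and let $\Psi_0,\Psi_1,\dots$ be uniform angles. Let $D$ have density proportional to $\exp[-1/\{x(1-x)\}]$ on $(0,1)$, within the sample space $[0,2]$. Put
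\[
\psi(v)=\cos v-e^{-1/2},\qquad\xi(x)=\sum_{j\ge0}2^{-jH}\cos(2^jx-\Psi_j).
\]
Then $\E\psi(V-\alpha)=e^{-1/2}(\cos\alpha-1)$ and $\E\xi(x)=0$. Moreover,
\[
|\xi(x)-\xi(y)|\le\sum_j2^{-jH}\min(2,2^j|x-y|)\le C|x-y|^H.
\]
Both criteria below therefore satisfy Assumptions \ref{a:shocks}--\ref{a:smooth}. For Assumption \ref{a:transport}, use
\[
\varphi_h:(B,V,(\Psi_j)_j,D)\mapsto\big(B,\ V-h_1,\ (\Psi_j-2^jh_1)_j,\ (1+h_2/2)D\big).
\]
The law of the angles is unchanged, and the scores of $V$ and $D$ have all moments.

\textbf{(ii).} Take $m=\beta B-\beta^2/2+\xi(\beta)+\psi(V-\alpha)$. Up to a term free of $\beta$,
\[
Q(\beta)=-\tfrac12(\beta-\bar B)^2+\sum_j2^{-jH}\,\mathrm{Re}(z_je^{\mathrm i2^j\beta}),\qquad z_j=\frac1{NT}\sum_{i,t}e^{-\mathrm i\Psi_{itj}}.
\]
The $z_j$ are rotation invariant and independent of each other and of $\bar B$. They satisfy $\E|z_j|\le(NT)^{-1/2}$. Choose $\omega=2^J\asymp(NT)^{1/(4-2H)}$, so that $\omega^{-H}(NT)^{-1/2}\asymp\omega^{-2}$. The growth condition gives $\omega=o(\sqrt T)$.

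Suppose $|\beta-\bar B|\le1/\omega$, and move to $\beta+\pi/\omega$. With probability tending to one, all such moves stay in $[-1,1]$. The terms of $Q$ change as follows.
\begin{itemize}
\item The quadratic term falls by at most $9\omega^{-2}$.
\item The terms with $j>J$ are unchanged.
\item The terms with $j<J$ change by at most $\pi\omega^{-1}\sum_{j<J}2^{j(1-H)}|z_j|$. By Markov's inequality, this is at most $C_1\omega^{-2}$ with probability at least $1/2$.
\item The term $j=J$ changes sign. If the argument of $z_Je^{\mathrm i\omega\bar B}$ is within $1/4$ of $\pi$, it rises by at least $2\cos(5/4)\,\omega^{-H}|z_J|$.
\end{itemize}
For any fixed $C_2$, the central limit theorem and rotation invariance show that the argument condition and $|z_J|\ge C_2(NT)^{-1/2}$ hold together with probability bounded away from zero. This event is independent of $(z_j)_{j<J}$. For large $C_2$, the two events make the net rise at least $\omega^{-2}>T^{-2}$ for every such $\beta$.

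Thus $\liminf P(|\hat\beta-\bar B|>1/\omega)>0$. Since $\bar B=O_p(T^{-1/2})$ and $\sqrt T/\omega\to\infty$, tightness fails.

\textbf{(iii).} Take $m=\beta B-\beta^2/2+(2+\beta)D\{\psi(V-\alpha)+\xi(\alpha)\}$. Let $n_i(\alpha)$ be the time average of $D\{\psi(V-\alpha)+\xi(\alpha)\}$ for unit $i$. Put $P_i=\sup_\alpha n_i(\alpha)$ and $\bar P=N^{-1}\sum_iP_i$. Then $Q(\beta)=\beta\bar B-\beta^2/2+(2+\beta)\bar P$.

Lemma \ref{lem:modulus} gives $\E|P_i|\to0$, so $\hat\beta=\bar B+\bar P+O_p(1/T)$. The $P_i$ are i.i.d., and one observation changes $P_i$ by at most $C/T$. The Efron--Stein inequality gives $\mathrm{Var}(P_i)\le C/T$. For $N\ge T$, therefore, $\hat\beta-\bar B=\E P_1+O_p(1/T)$.

Let $x=\pi2^{-J}\le1$. The summands of $n_1(x)-n_1(0)$ are bounded by $Cx^H$ and have mean $O(x^2)$. Their variance is at least $cx^{2H}$, from the $J$th term of $\xi$ alone. Since $\E n_1(0)=0$, the fourth-moment argument used in (i) gives
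\[
\E P_1\ge\E\max\{n_1(x)-n_1(0),0\}\ge cx^HT^{-1/2}-Cx^2.
\]
Choose $x$ within a factor of two of a small multiple of $T^{-1/(4-2H)}$. Then $\E P_1\ge cT^{-1/(2-H)}$, which dominates $1/T$ because $H<1$. \qed

\subsection{Proof of Theorem \ref{thm:inference}}\label{app:inference}

Let $\Lambda_k$ be the average of $w'\Gamma_N^{-1}J_{Nt}$ over block $k$. Let $\bar\Lambda$ and $s_\Lambda$ be the mean and sample standard deviation of the $\Lambda_k$. Theorem \ref{thm:main}(i), applied to the full sample and to each block, gives
\[
w'(\hat\beta-\beta_0)=\bar\Lambda+O_p(\varepsilon_{NT}),\qquad\hat s=s_\Lambda+O_p(\varepsilon_{NT}).
\]

For (i), sums over distinct blocks have covariance at most $C\sum_jj\,\mathfrak a(j)\le C$ in absolute value. By Lemma \ref{lem:shocks}(c), the variables $\sqrt T\Lambda_k$ converge jointly to i.i.d.\ centred non-degenerate normals. Hence $\sqrt K\bar\Lambda/s_\Lambda$ converges to Student's law with $K-1$ degrees of freedom. Since $\varepsilon_{NT}=o(T^{-1/2})$, the claim follows.

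For (ii), let $\sigma_N^2=\mathrm{Var}(w'\Gamma_N^{-1}J_{N1})$. It suffices to consider subsequences on which $T\sigma_N^2$ diverges or stays bounded. In the first case, Lyapunov's theorem for bounded i.i.d.\ summands gives the same Student limit, and $x_T$ absorbs the two remainders. In the second, $\bar\Lambda=O_p(1/T)=O_p(\varepsilon_{NT})$, so coverage tends to one. \qed

\subsection{Proof of Theorem \ref{thm:avg}}\label{app:avg}

Take $\mathcal U$ and $\kappa$ small, as in Appendix \ref{app:main}. Fix $\mathbf B$ with $\|\tilde\M_i-M_i\|_\Theta\le\kappa/2$. This excludes an event of probability $O(T^{-2})$. On $E_i$ and for large $T$, all $T^{-2}$-maximisers of $\M_i$ lie in $\alpha_{i0}+\frac12\mathcal U$. By \eqref{eq:urate}, $\|\hat\alpha_i-\alpha_{i0}\|\le C(r+e_i)$ there. In particular, $\E\|\hat\alpha_i-\alpha_{i0}\|^2\le Cr^2$.

It follows that the function
\[
\Pi(h)=\E_B\sup_{u\in\mathcal U}\M_i(\alpha_{i0}+h+u),\qquad h\in\tfrac12\mathcal U,
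\]
is constant up to $CT^{-4}$. Moreover, $\Pi(h)-\tilde\M_i(\alpha_{i0}+h)$ is the function $G$ of Lemma \ref{lem:key}, with $k_u$ as in Step 3 and $\zeta_t(h)=\varphi_h(Z_{it})$. For any unit vector $w$, the mean value theorem gives an $h$ with $|w'\nabla\Pi(h)|\le CT^{-4}$.

Apply Lemma \ref{lem:key} at this $h$. Take $\hat u=\hat\alpha_i-\alpha_{i0}-h$ on $E_i$, and any $T^{-2}$-maximiser elsewhere. Since $\E_B\nu_i$ vanishes at fixed points, the expected overfitting is
\[
\E_B\{\nu_i(\alpha_{i0}+h+\hat u)-\nu_i(\alpha_{i0})\}\le C(r+e_i)^2.
\]
Hence $|w'\E_B[\nabla\tilde\M_i(\hat\alpha_i)\idf(E_i)]|\le C(r+e_i)^{2\chi}$ for every unit $w$. On $E_i$, Taylor's theorem gives
\[
\nabla\tilde\M_i(\hat\alpha_i)=\nabla\tilde\M_i(\alpha_{i0})-\Omega_i(\hat\alpha_i-\alpha_{i0})+O((r+e_i)^2).
\]
Combining these bounds and integrating over $\mathbf B$,
\[
\E\big\|\E_B\hat\alpha_i-\alpha_{i0}-\Omega_i^{-1}\nabla\tilde\M_i(\alpha_{i0})\big\|\le Cr^{2\chi}.
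\]
The bias bound follows because $\E\nabla\tilde\M_i(\alpha_{i0})=0$. Conditional independence gives $N^{-1}\sum_i(\hat\alpha_i-\E_B\hat\alpha_i)=O_p(r/\sqrt N)$, which proves the expansion. The last assertion follows from $q>2/H$ and $Tr^2\le T^{(1-H)/(2-H)}\log T$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Envelope inequality]\label{lem:key}
Let $Z_1,\dots,Z_T$ be independent. For $h$ in an open Euclidean set, let $\zeta_t(h)$ be a function of $Z_t$ whose density is continuously differentiable in $L^1$, with score of $L^q$ norm at most $C$ for some $q\in(1,\infty]$. Let $k_u(z)$ be any jointly Borel family with $|k_u|\le C$, and put
\[
\K(u,h)=\frac1T\sum_tk_u(\zeta_t(h)),\qquad\bar\K(u,h)=\E\K(u,h),\qquad G(h)=\E\sup_u\K(u,h).
\]
Then $G$ is continuously differentiable. If $h$ is fixed and $\hat u=\hat u(Z_1,\dots,Z_T)$ maximises $\K(\cdot,h)$ to within $T^{-2}$, then
\[
\big\|\nabla G(h)-\E[(\nabla_h\bar\K)(\hat u,h)]\big\|\le C\big\{\E[\K(\hat u,h)-\bar\K(\hat u,h)]+T^{-1}\big\}^{1-1/q}.
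\]
\end{lemma}

\begin{proof}
Suppress $h$. Write $\K^*=\sup_u\K(u)$ and $\bar k_t(u)=\E k_u(\zeta_t)$, and let $\ell_t$ be the score evaluated at $\zeta_t$. The product density is continuously differentiable in $L^1$. Hence $G$ is continuously differentiable, and
\[
\nabla G=\sum_t\E[\K^*\ell_t],\qquad\E\ell_t=0,\qquad\E[k_u(\zeta_t)\ell_t]=\nabla_h\bar k_t(u).
\]

Replace $Z_t$ by an independent copy. Denote the resulting objects by $\zeta_t'$, $\K^t$ and $\hat u^t$. Then $\hat u^t$ is independent of $Z_t$, and $(\hat u^t,\zeta_t',\K^t)$ has the same law as $(\hat u,\zeta_t,\K)$. Define
\[
R_t=T\{\K^*-\K(\hat u^t)\}.
\]
We have $0\le R_t\le C$, because $|\K-\K^t|\le C/T$.

In $\K(\hat u^t)$, only the $t$th summand depends on $Z_t$. Therefore
\[
T\,\E[\K^*\ell_t]=\E[k_{\hat u^t}(\zeta_t)\ell_t]+\E[R_t\ell_t]=\E[(\nabla_h\bar k_t)(\hat u)]+\E[R_t\ell_t].
\]
The left side of the claimed inequality thus equals $\|T^{-1}\sum_t\E[R_t\ell_t]\|$.

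Next,
\begin{align*}
\E R_t&=T\,\E[\K^*-\K^t(\hat u^t)]+\E[k_{\hat u^t}(\zeta_t')-k_{\hat u^t}(\zeta_t)]\\
&=T\,\E[\K^*-\K(\hat u)]+\E[k_{\hat u}(\zeta_t)-\bar k_t(\hat u)].
\end{align*}
Hence $T^{-1}\sum_t\E R_t\le T^{-1}+\E[\K(\hat u)-\bar\K(\hat u)]$. H\"older's inequality and $0\le R_t\le C$ give $\|\E[R_t\ell_t]\|\le C(\E R_t)^{1-1/q}$. Average over $t$ and apply Jensen's inequality.
\end{proof}

\begin{lemma}[Unit-level modulus]\label{lem:modulus}
Under Assumption \ref{a:rough}, there are events $E_i$, determined by $\mathbf B$ and the data of unit $i$, with $P_B(E_i^c)\le T^{-4}$. On $E_i$, for all $\theta,\theta'\in\Theta$,
\[
|\nu_i(\theta)|\le C\sqrt\lambda,\qquad|\nu_i(\theta)-\nu_i(\theta')|\le C(\|\theta-\theta'\|^H\sqrt\lambda+\lambda).
\]
\end{lemma}

\begin{proof}
Consider an average of $T$ independent bounded variables with variances at most $\sigma^2$. For any fixed $A$, Bernstein's inequality places it within $C_A(\sigma\sqrt\lambda+\lambda)$ of its mean, except with probability $T^{-A}$.

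Take a $T^{-1/H}$-net of $\Theta$ with at most $T^C$ points. Apply this bound to $m(\cdot,\theta)$ at each net point, to the difference at each pair of net points, and to the oscillation of $m$ on each ball of the net. By Assumption \ref{a:rough}(a), a difference has $\sigma\le C\|\theta-\theta'\|^H$. An oscillation has conditional $L^2$ norm at most $C/T$, so its sample mean and its conditional mean are both at most $C\lambda$. Thus $\nu_i$ varies by at most $C\lambda$ on each ball. A union bound with $A$ large gives the claim.
\end{proof}

\begin{lemma}[Complexity of the profiles]\label{lem:cells}
Under Assumption \ref{a:rough}(b), for every realisation of the data, the ball $\|\Delta\|\le\rho_1$ can be partitioned into at most $(NT)^C$ sets on each of which every $S_i$ varies by at most $T^{-2}$.
\end{lemma}

\begin{proof}
Recall that $n$ affine functions on $\R^k$ realise $O(n^k)$ sign patterns. For unit $i$, apply Assumption \ref{a:rough}(b) with $\epsilon=T^{-2}$ to each observation. This cuts $\mathcal U\times\R^p$ into at most $T^C$ cells. Each cell is described by at most $T^C$ strict or weak linear inequalities, and $F_i$ varies by at most $T^{-2}$ on its part with $\|\Delta\|\le\rho_1$.

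Eliminate the $d$ coordinates of $u$ by the Fourier--Motzkin method. Each step at most squares the number of inequalities. The projection of a cell onto $\R^p$ is therefore also described by at most $T^C$ inequalities.

Collecting these over all cells and units gives at most $NT^C$ affine functions of $\Delta$, and hence at most $(NT)^C$ sign patterns. If $\Delta$ and $\Delta'$ have the same pattern, then $\mathcal U\times\{\Delta\}$ and $\mathcal U\times\{\Delta'\}$ meet the same cells for every unit. So $|S_i(\Delta)-S_i(\Delta')|\le T^{-2}$.
\end{proof}

\begin{lemma}[Averages of the shocks]\label{lem:shocks}
Suppose Assumption \ref{a:shocks} holds, and let $y_{Tt}$ be uniformly bounded, centred, real functions of $B_t$.
\begin{enumerate}
\item[(a)] A sum of $n$ consecutive terms $y_{Tt}$ has fourth moment at most $Cn^2$.
\item[(b)] Under Assumption \ref{a:rough}, for every $\kappa>0$, each of $\|\tilde\M_i-M_i\|_\Theta$ and $\|\M_i-M_i\|_\Theta$ exceeds $\kappa$ with probability at most $C_\kappa T^{-2}$.
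\item[(c)] If the variance of $T^{-1/2}\sum_ty_{Tt}$ tends to $\sigma^2$, then this sum converges in law to $\mathcal N(0,\sigma^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard covariance inequality $|\mathrm{Cov}(X,Y)|\le4\mathfrak a(j)\|X\|_\infty\|Y\|_\infty$ for real functions of the past and the future separated by $j$ periods, with $\mathfrak a(0)=1$.

(a) Consider indices $t_1\le\dots\le t_4$ whose largest consecutive gap is $j$. The expected product is at most $C\mathfrak a(j)+C\mathfrak a(t_2-t_1)\mathfrak a(t_4-t_3)$ in absolute value. Summing gives
\[
Cn\sum_{j\le n}(j+1)^2\mathfrak a(j)+Cn^2\Big\{\sum_j\mathfrak a(j)\Big\}^2\le Cn^2.
\]

(b) The functions $\bar m_i(b,\cdot)$ are uniformly H\"older. The first claim follows from (a) and Markov's inequality on a finite net that depends only on $\kappa$. Lemma \ref{lem:modulus} then gives the second.

(c) Alternate blocks of length $\lfloor T^{2/3}\rfloor$ with gaps of length $l=\lfloor T^{1/3}\rfloor$. The omitted terms have total variance $O(T^{2/3})$, and the covariances between distinct blocks sum to $o(T)$. The characteristic function of the sum of the blocks differs from the product of their characteristic functions by $O(T^{1/3}\mathfrak a(l))=o(1)$. By (a), the fourth moments of the normalised blocks sum to $O(T^{-1/3})$. Lyapunov's theorem completes the proof.
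\end{proof}

\section*{References}
\small

Arellano, M., A. Higgins and M. Weidner (2026): ``Quantile methods in large panels with fixed effects,'' arXiv:2610.38665.

Banerjee, M., C. Durot and B. Sen (2019): ``Divide and conquer in nonstandard problems and the super-efficiency phenomenon,'' \emph{Annals of Statistics}, 47, 720--757.

Bousquet, O. and A. Elisseeff (2002): ``Stability and generalization,'' \emph{Journal of Machine Learning Research}, 2, 499--526.

Chen, X., O. Linton and I. Van Keilegom (2003): ``Estimation of semiparametric models when the criterion function is not smooth,'' \emph{Econometrica}, 71, 1591--1608.

Chiang, H. D., A. F. Galvao and C.-M. Wei (2026): ``Panel quantile regression with common shocks,'' arXiv:2602.19201.

Chiang, H. D., A. F. Galvao, C.-M. Wei and W. B. Wu (2026): ``Two-way fixed-effects panel quantile regression,'' arXiv:2611.35144.

Chiang, H. D. and A. Rafi (2026): ``Gaussian approximation for maximum score and non-smooth M-estimators with multiway dependence,'' working paper.

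Chiang, H. D. and W. B. Wu (2026): ``Bias correction and inference for panel quantile regression,'' arXiv:2610.36443.

Galvao, A. F., J. Gu and S. Volgushev (2020): ``On the unbiased asymptotic normality of quantile regression with fixed effects,'' \emph{Journal of Econometrics}, 218, 178--215.

Hahn, J. and W. Newey (2004): ``Jackknife and analytical bias reduction for nonlinear panel models,'' \emph{Econometrica}, 72, 1295--1319.

Ibragimov, R. and U. K. M\"uller (2010): ``$t$-statistic based correlation and heterogeneity robust inference,'' \emph{Journal of Business \& Economic Statistics}, 28, 453--468.

Kato, K., A. F. Galvao and G. V. Montes-Rojas (2012): ``Asymptotics for panel quantile regression models with individual effects,'' \emph{Journal of Econometrics}, 170, 76--91.

Kim, J. and D. Pollard (1990): ``Cube root asymptotics,'' \emph{Annals of Statistics}, 18, 191--219.

Lee, M.-J. (1989): ``Mode regression,'' \emph{Journal of Econometrics}, 42, 337--349.

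Manski, C. F. (1975): ``Maximum score estimation of the stochastic utility model of choice,'' \emph{Journal of Econometrics}, 3, 205--228.

Manski, C. F. (1987): ``Semiparametric analysis of random effects linear models from binary panel data,'' \emph{Econometrica}, 55, 357--362.

Powell, J. L. (1986): ``Censored regression quantiles,'' \emph{Journal of Econometrics}, 32, 143--155.

Sherman, R. P. (1993): ``The limiting distribution of the maximum rank correlation estimator,'' \emph{Econometrica}, 61, 123--137.

Shi, C., W. Lu and R. Song (2018): ``A massive data framework for M-estimators with cubic-rate,'' \emph{Journal of the American Statistical Association}, 113, 1698--1709.

\end{document}
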